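# Rounding Convex Envelopes: The Cost of Minimizing a Function from an Approximate Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Relaxation Regression (CoRR; Azar, Dyer and Körding, 2016) minimizes a black-box function by learning its convex envelope. A learned envelope is inexact, and its minimizer can be far from optimal for the original function. We determine how useful an inexact envelope is. Let $f$ be 1-Lipschitz on the unit ball of $\mathbb R^n$, and suppose that we can solve arbitrary convex programs involving a convex function within $\eta$ of its envelope. Up to polynomial factors, the number of convex programs and evaluations needed to find an $\varepsilon$-minimizer of $f$ is
$$\big(1+\Theta(\eta/\varepsilon^3)\big)^{n/2}.$$
Under the Hölder error bound assumed for CoRR, with exponent $\beta_1$, the optimal power of $\eta$ in the error is $\max\{\beta_1,1/(3-\beta_1)\}$. As a consequence, the exponent of the approximation error in the guarantee for CoRR is optimal exactly when $\beta_1\ge(3-\sqrt5)/2$.

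## 1 Introduction

The convex envelope $f_c$ of a function $f$ is its tightest convex relaxation, and the two functions have the same minimum value. Azar et al. (2016) proposed to estimate $f_c$ by constrained regression on random evaluations of $f$, and then to minimize the estimate. Their method, CoRR, therefore has two stages. A learning stage produces a convex surrogate, and a *rounding* stage turns the surrogate into a point at which $f$ is small.

Rounding can fail however accurate the surrogate is. For $f(x)=-|x|$ on $[-1,1]$ we have $f_c\equiv-1$. The surrogate $\eta x^2-1$ is within $\eta$ of $f_c$, and its minimizer maximizes $f$. Azar et al. exclude such examples by assuming that the minimizers of $f$ form a convex set, away from which $f$ grows at least like the distance to the power $1/\beta_1$. A uniform error $\eta$ in the surrogate then costs $O(\eta^{\beta_1})$. Their Theorem 2 states the overall error bound
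$$O\big((\upsilon+T^{-1/2})^{\beta_1\beta_2}\big),\tag{1}$$
where $T$ is the sample size, $\upsilon$ is the distance from $f_c$ to the regression class, and $\beta_2$ describes the growth of the regression loss.

Here we give matching upper and lower bounds for rounding. With no growth assumption, polynomially many calls achieve error $O((n\eta)^{1/3})$. The entire trade-off between accuracy and cost is governed by the ratio $\eta/\varepsilon^3$, from the polynomial regime to the $\varepsilon^{-n}$ cost of grid search. In particular, knowing that $f_c$ is within $128\varepsilon^3$ of a given quadratic still leaves a problem that takes exponentially many evaluations.

We also determine how far the exponent of $\upsilon$ in (1) can be improved. The factor $\beta_1$ can be replaced by
$$\alpha(\beta_1)=\max\Big\{\beta_1,\ \frac1{3-\beta_1}\Big\},$$
and no algorithm with subexponentially many evaluations does better. For quartic growth, for example, $1/4$ improves to $4/11$. For quadratic growth no improvement is possible.

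Our contributions are organized as follows. Sec. 3 presents a rounding algorithm based on a random walk over linear perturbations. Thms. 1 and 2 give the complexity of rounding for Lipschitz functions, and Thm. 3 gives it under an error bound. Thm. 4 applies these results to CoRR. Complete proofs are in Appendix A.

## 2 Problem Setup

### 2.1 Preliminaries

Norms are Euclidean, $d(x,A)$ is the distance from $x$ to a set $A$, and $t_+=\max\{t,0\}$. We write $\mathbb B_k(r)$ for the closed ball of radius $r$ about the origin of $\mathbb R^k$, and $\mathbb B=\mathbb B_n(1)$. For $n\ge3$ put
$$\vartheta_n=n\ln n+n\ln\ln n+6n.$$

The domain $\mathcal X\subseteq\mathbb B$ is compact and convex, and $f:\mathcal X\to\mathbb R$ is 1-Lipschitz. Its minimum is $f^*$ and its set of minimizers is $\mathcal X^*$. An *$\varepsilon$-minimizer* is a point with $f(x)\le f^*+\varepsilon$.

The envelope $f_c$ is the largest convex function below $f$. Since $f$ is continuous on a compact set, $f_c$ is the supremum of the affine minorants of $f$ (Rockafellar, 1970, §§12 and 17). An *$\eta$-surrogate* is a continuous convex function $h$ with $\sup_{\mathcal X}|h-f_c|\le\eta$.

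### 2.2 Black-box Rounding Setting

An algorithm knows $\mathcal X$ and $\eta>0$, and may be randomized and adaptive. It has access to $f$ and to an $\eta$-surrogate $h$ through two kinds of *calls*.

- An **evaluation** returns $f(x)$ at a chosen point $x$.
- A **convex call** takes a proper closed convex function $g:\mathcal X\to(-\infty,\infty]$. It returns a minimizer $x$ of $h+g$, together with $h(x)$.

Guarantees must hold however ties are broken. A single convex call can evaluate $h$, or minimize it under any convex constraints. Our upper bounds hold on every $\mathcal X$ and use only linear $g$. Our lower bounds take $\mathcal X=\mathbb B$, and hold even if each call reveals $f$ and $h$ on an arbitrarily small neighborhood of $x$.

### 2.3 Methods for Rounding and Related Work

**Exact envelopes.** When $f_c$ is known exactly, it suffices to find an extreme point of its set of minimizers. Udell and Boyd (2016) find such points with a random linear objective, in a more general constrained setting. The qualitative principle that small linear perturbations isolate minimizers is due to Stegall (1978). Neither work gives a rate for inexact envelopes. To our knowledge, the closest such rate is the bound $O(\eta^{\beta_1})$ implicit in Azar et al. (2016), who give no lower bound.

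**Approximately convex functions.** Belloni et al. (2015), Singer and Vondrák (2015), and Li and Risteski (2016) assume that $f$ itself is uniformly close to an unknown convex function. Up to logarithms, polynomially many evaluations tolerate a deviation of $\max\{\varepsilon/n,\varepsilon^2/\sqrt n\}$. In our setting the convex function is accessible, but $f$ may be far from it. With no convex structure, Lipschitz minimization takes on the order of $\varepsilon^{-n}$ evaluations (Nemirovski and Yudin, 1983).

**Geometric tools.** Our algorithm is a quantitative use of the classical link between bounded martingales and slices of small diameter (Diestel and Uhl, 1977). Sampling many directions and hiding small caps both come from work on approximating the radii of convex bodies (Brieden et al., 2001). Our hard instances use the lifting of a point set to a paraboloid (Edelsbrunner and Seidel, 1986) and the thin coverings of Rogers (1957) and Böröczky and Wintsche (2003).

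## 3 Algorithm

### 3.1 Overview

For a *tilt* $y\in\mathbb R^n$, one convex call computes
$$u(y)=\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$$
and a maximizer $x$. Let $x'$ be a maximizer of $\langle y,\cdot\rangle-f$. If $y$ is short, then $x'$ is nearly optimal for $f$. We cannot compute $x'$, so we look for a short tilt at which $x'$ must be close to $x$.

If the two points are far apart, then for some sampled direction $z$ the second difference
$$\Delta(y,z)=u(y+z)+u(y-z)-2u(y)$$
is likely to be large. Moving to $y\pm z$ with a random sign then increases $u$ in expectation. These gains add up linearly in the number of moves, whereas $\|y\|$ grows like its square root. As $u$ is Lipschitz, the walk must soon stop.

### 3.2 Optimization Protocol

The parameter $\delta>0$ is the target distance between $x$ and $x'$. The parameter $m\ge2$ trades the number of calls against the length of the final tilt.

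> **Algorithm 1: WALK$(m,\delta)$**
>
> Set $\kappa=4\eta\sqrt m/\delta$, $\ M=\kappa^2/\eta^2$, $\ N=\lceil n(1+2/m)^{n/2}\ln(16(M+1))\rceil$, and $y=0$.
>
> Repeat for at most $\lfloor16M\rfloor+1$ rounds:
> 1. Compute $u(y)$ and a maximizer $x$.
> 2. Draw $N$ independent vectors $z$ uniformly from the sphere of radius $\kappa$, and compute each $\Delta(y,z)$.
> 3. If all these values are below $2\eta$, stop. Otherwise take the first $z$ with $\Delta(y,z)\ge2\eta$, and replace $y$ by $y+z$ or $y-z$ with equal probability.
>
> Return the last $x$.

**Lemma 1.** *WALK makes $O((M+1)N)$ convex calls and no evaluations. With probability at least $13/16$, its final tilt satisfies $\|y\|\le64m\eta/\delta^2$, and its output is within $\delta$ of every minimizer of $f-\langle y,\cdot\rangle$.*

The proof is in Sec. A.1.

## 4 Theoretical Results

### 4.1 Assumptions

Thms. 1 and 2 need nothing beyond Sec. 2. Thm. 3 uses the following condition, which combines Assumptions 1c and 4a of Azar et al. (2016).

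**Assumption 1 (Error bound).** *The set $\mathcal X^*$ is convex, and $f(x)-f^*\ge\gamma_1d(x,\mathcal X^*)^{1/\beta_1}$ on $\mathcal X$, where $\gamma_1>0$ and $\beta_1\in(0,1]$.*

In Thm. 4 the surrogate must be learned. Let $\rho$ be a sampling distribution with positive density on $\mathcal X$. Write $\mathbb E_\rho$ for its expectation and $L(h)=\mathbb E_\rho|h-f|$.

**Assumption 2 (Regression class).** *We are given a class $\mathcal H=\{\langle\theta,\phi\rangle+t:\theta\in\Theta,\ t\in\mathbb R\}$ of convex Lipschitz functions. The set $\Theta$ is compact and convex, and $\|\theta\|,\|\phi\|,|f|\le B$. Moreover:*

*(a) $\inf_{h\in\mathcal H}\mathbb E_\rho|h-f_c|\le\upsilon\le1$.*

*(b) Some class of convex functions $\widetilde{\mathcal H}=\{h_\theta=\langle\theta,\widetilde\phi\rangle:\theta\in\widetilde\Theta\}$, with $\|\widetilde\phi\|\le B$, contains $\mathcal H$ and $f_c$. Every member with $\mathbb E_\rho h_\theta=\mathbb E_\rho f_c$ satisfies*
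$$L(h_\theta)-L(f_c)\ge\gamma_2\,d(\theta,\Theta_c)^{1/\beta_2},$$
*where $\Theta_c$ is the set of parameters of $f_c$, $\gamma_2>0$ and $\beta_2\in(0,1]$.*

These are the remaining hypotheses of their Theorem 2. We have added a free intercept $t$, which the quadratic class in their experiments has. The constants in both assumptions are known to the algorithm, but $\widetilde{\mathcal H}$ is not.

### 4.2 Performance Guarantees and Lower Bounds

#### 4.2.1 Lipschitz Setting

**Theorem 1.** *Let $0<\varepsilon\le1$. An $\varepsilon$-minimizer can be found with probability at least $13/16$ using at most*
$$C\,n^2\varepsilon^{-2}\ln(2n/\varepsilon)\,\big(1+C\eta/\varepsilon^3\big)^{n/2}$$
*calls, where $C$ is an absolute constant. If $\eta\le\varepsilon^3/2048$, no evaluation of $f$ is needed.*

*Sketch of proof.* Lemma 1 gives error $\delta+O(m\eta/\delta^2)$. For small $\eta$ we take $\delta=\varepsilon/2$. For larger $\eta$ we take $\delta$ of order $\sqrt{\eta/\varepsilon}$ and search a net of the resulting ball. □

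**Theorem 2.** *Let $n\ge3$, $0<\varepsilon\le1/64$ and $0<\eta\le\varepsilon/2$. Suppose that an algorithm makes at most $Q$ calls, and finds an $\varepsilon$-minimizer with probability at least $1/2$ for every $f$ and every 1-Lipschitz $\eta$-surrogate. Then*
$$Q+1\ge\frac1{2\vartheta_n}\Big(1+\frac{\eta}{128\,\varepsilon^3}\Big)^{n/2}.$$
*If $\eta\ge128\varepsilon^3$, this holds even when the surrogate is known to be $8\varepsilon\|x\|^2$ and only evaluations are counted.*

*Sketch of proof.* We fill in the bottom of a paraboloid and dig narrow wells at the centers of a randomly translated covering. Every point of the filled region is within $R$ of a well, which determines the envelope up to $\eta$. A fixed point is unlikely to be within a smaller radius $r$ of a well, so calls reveal nothing. The two radii satisfy $(R/r)^2=1+\eta/(128\varepsilon^3)$. □

Together the two theorems locate the threshold for efficient rounding.

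**Corollary 1.** *For $e^{-n}\le\varepsilon\le1/64$ and $\eta\le\varepsilon/2$, a number of calls polynomial in $n/\varepsilon$ suffices if and only if $\eta=O(\varepsilon^3\ln(n/\varepsilon)/n)$.*

#### 4.2.2 Error-Bound Setting

**Theorem 3.** *Consider functions satisfying Assumption 1. Let $0<\eta\le1$ and put*
$$\mathcal E_m=\min\big\{\eta^{\beta_1},\ (m\eta)^{1/(3-\beta_1)}\big\}.$$

*(a) For every $m\ge2$, error $C(\beta_1,\gamma_1)\,\mathcal E_m$ is attained with probability at least $13/16$ by $\mathrm{poly}(n,m,1/\eta)\,e^{n/m}$ convex calls and no evaluations.*

*(b) Let $n\ge8$, $\gamma_1\le202^{-1/\beta_1}$ and $m\ge1$. For some $c(\beta_1)>0$, attaining error $c(\beta_1)\,\mathcal E_m$ with probability at least $1/2$ requires $e^{n/m}/(4\vartheta_n)-1$ calls. For $m=1$, this holds with one fixed, known surrogate and only evaluations counted.*

*Sketch of proof.* The first term of $\mathcal E_m$ comes from minimizing $h$, as CoRR does. For the second, the error bound lets WALK use tilts of length $\varepsilon^{1-\beta_1}$ in place of $\varepsilon$. The lower bound hides a disc of minimizers inside a thin cylinder. Hidden wells on the rim of the cylinder make the envelope almost zero throughout it. □

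#### 4.2.3 Consequences for CoRR

**Theorem 4.** *Fix $\beta_1,\beta_2\in(0,1]$.*

*(a) Let Assumptions 1 and 2 hold, and let $m\ge2$. With $O(T)$ evaluations and $\mathrm{poly}(n,m,T)\,e^{n/m}$ convex programs, one can find a point $\widehat x$ such that, with probability at least $3/4$,*
$$f(\widehat x)-f^*\le C\,m^{1/(3-\beta_1)}\big(\upsilon+T^{-1/2}\big)^{\alpha(\beta_1)\beta_2}.$$
*The constants depend only on $B,\beta_1,\beta_2,\gamma_1,\gamma_2$.*

*(b) There are $c,\gamma_1,\gamma_2>0$, depending only on $\beta_1,\beta_2$, with the following property. For every $n\ge8$ and $\upsilon\in(0,1]$ there are $\mathcal H$ and $\rho$ such that, over functions satisfying Assumptions 1 and 2 with $B=2$, attaining error $c\,\upsilon^{\alpha(\beta_1)\beta_2}$ with probability at least $1/2$ requires $e^n/(4\vartheta_n)-1$ evaluations.*

*Sketch of proof.* For (a), we keep the regression stage of CoRR and round by Thm. 3(a). For (b), we choose $\rho$ so that the instances of Thm. 3(b) with $\eta=\upsilon^{\beta_2}$ satisfy Assumption 2. □

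We have $\alpha(\beta_1)=\beta_1$ exactly when $\beta_1\ge(3-\sqrt5)/2\approx0.382$. In that range the exponent of $\upsilon$ in (1) is optimal, even among adaptive algorithms. Below it, part (a) improves the exponents of both $\upsilon$ and $T$.

## 5 Discussion and Future Work

An $\eta$-surrogate gives the value $f^*$ to within $\eta$ in one call. Finding a point with a comparable value is much harder: for polynomial cost, the envelope must be known to accuracy about $\varepsilon^3/n$. This requirement applies to any method that uses a learned envelope through convex programs and relies only on its uniform accuracy.

Several questions remain. We have not matched the constants multiplying $\eta/\varepsilon^3$ in Thms. 1 and 2. Thm. 4 settles the exponent of $\upsilon$, but we do not claim that its exponent of $T$ is optimal. The hard instances of Thms. 3 and 4 have a disc of minimizers, and those of Thm. 4 use a non-uniform $\rho$. Both features are allowed by Azar et al. (2016), and excluding them may permit better rates.

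## A Proofs

### A.1 Proof of Lem. 1

The number of calls is immediate. For the guarantee, we analyze the walk without its limit on the number of rounds.

**Duration.** Let $\tau$ be the total number of moves and $\tau_t=\min\{\tau,t\}$. Let $y_t$ be the tilt after $t$ rounds, held fixed once the walk stops. Given the chosen $z$, a move increases $\|y\|^2$ by $\kappa^2$ in expectation, and increases $u(y)$ by $\Delta(y,z)/2\ge\eta$ in expectation. The function $u$ is 1-Lipschitz because $\mathcal X\subseteq\mathbb B$. Hence
$$\eta\,\mathbb E\tau_t\le\mathbb Eu(y_t)-u(0)\le(\mathbb E\|y_t\|^2)^{1/2}=\kappa\,(\mathbb E\tau_t)^{1/2},$$
so $\mathbb E\tau_t\le M$. Monotone convergence and Fatou's lemma give $\mathbb E\tau\le M$ and $\mathbb E\|y_\tau\|^2\le\kappa^2M=M^2\eta^2$. By Markov's inequality, each of the events
$$\tau>16M,\qquad\|y_\tau\|>4M\eta=64m\eta/\delta^2$$
has probability at most $1/16$.

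**Incorrect stops.** Consider a round in which some minimizer $x'$ of $f-\langle y,\cdot\rangle$ has $\|x'-x\|>\delta$. The affine function $f(x')+\langle y,\cdot-x'\rangle$ lies below $f$, hence below $f_c\le h+\eta$. Therefore $u(y)\le\langle y,x'\rangle-f(x')+\eta$. Since $h(x')\le f(x')+\eta$, we obtain
$$u(y+z)\ge\langle y+z,x'\rangle-h(x')\ge u(y)+\langle z,x'\rangle-2\eta.$$
Also $u(y-z)\ge u(y)-\langle z,x\rangle$. Adding these inequalities and using $\Delta(y,z)=\Delta(y,-z)$ gives
$$\Delta(y,z)\ge|\langle z,x'-x\rangle|-2\eta.$$
Thus the walk moves if some sampled $z$ has a component of length at least $\kappa/\sqrt m$ along $x'-x$.

Let $v_j$ be the volume of $\mathbb B_j(1)$. The good directions form two caps of the unit sphere. By projection, each has area at least $v_{n-1}(1-1/m)^{(n-1)/2}$. The sphere has area $nv_n\le2nv_{n-1}$, and $(1-1/m)(1+2/m)\ge1$. So each sample is good with probability at least $(1+2/m)^{-n/2}/n$.

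It follows that the walk stops in this round with conditional probability at most $1/(16(M+1))$. The expected number of rounds is at most $M+1$, so an incorrect stop has probability at most $1/16$.

Outside these three events, the walk stops within its round limit and both conclusions hold. ∎

### A.2 Proof of Thm. 1

On the event of Lemma 1, let $x'$ minimize $f-\langle y,\cdot\rangle$. For every $x^*\in\mathcal X^*$,
$$f(x')-f^*\le\langle y,x'-x^*\rangle.\tag{2}$$
In particular, $f(x')-f^*\le128m\eta/\delta^2$.

If $\eta\le\varepsilon^3/2048$, take $\delta=\varepsilon/2$ and $m=\min\{2n,\varepsilon^3/(1024\eta)\}\ge2$. Then $f(x')\le f^*+\varepsilon/2$, so the output $x$ is an $\varepsilon$-minimizer. The bound on calls follows from $M\le128n/\varepsilon^2$ and
$$(1+2/m)^{n/2}\le\sqrt e\,(1+2048\eta/\varepsilon^3)^{n/2}.$$

Otherwise, take $m=2$ and $\delta=\sqrt{512\eta/\varepsilon}>\varepsilon/2$. Again $f(x')\le f^*+\varepsilon/2$, and the same two estimates bound the number of convex calls. Evaluate $f$ on a maximal $\varepsilon/2$-separated subset of $\mathcal X\cap(x+\mathbb B_n(\delta))$ and return the best point. One of these points is within $\varepsilon/2$ of $x'$. By comparing volumes, their number is at most
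$$(1+4\delta/\varepsilon)^n\le(6\delta/\varepsilon)^n=(18432\,\eta/\varepsilon^3)^{n/2}.\qquad∎$$

### A.3 Tools for the Lower Bounds

We use two published covering theorems, both also stated in Naszódi (2016). The density of a covering is the average number of its members that contain a point.

**Proposition 1.** *(a) (Rogers, 1957.) For $n\ge3$ and $R>0$, there is a periodic covering of $\mathbb R^n$ by balls of radius $R$ with density at most $\vartheta_n$.*

*(b) (Böröczky and Wintsche, 2003.) For $j\ge3$ and $0<\psi<\pi/2$, there is a covering of the sphere $\mathbb S^j$ by caps of angular radius $\psi$ with density at most $\vartheta_j$.*

**Lemma 2.** *Let $(f_0,h_0)$ be a fixed pair of functions on $\mathbb B$ and $(f,h)$ a random pair. Suppose that $h_0$ and $h$ are continuous and convex, $f_0\ge2\varepsilon$, and $f^*<\varepsilon$. Suppose also that for each $x$, with probability at least $1-\pi_0$, the two pairs agree on a neighborhood of $x$. Then, for suitable tie-breaking, an algorithm making $Q$ calls to $(f,h)$ finds an $\varepsilon$-minimizer with probability at most $(Q+1)\pi_0$.*

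*Proof.* Fix a tie-breaking rule for $h_0$, and let the oracle for $h$ return the same point whenever it is a valid answer. Fix the random bits of the algorithm and run it on $(f_0,h_0)$ for at most $Q$ calls. The evaluated points, the returned minimizers and the output form at most $Q+1$ points, none of which depends on $(f,h)$.

With probability at least $1-(Q+1)\pi_0$, the pairs agree near all these points. In that case each returned minimizer of $h_0+g$ is a local minimizer of the convex function $h+g$, and hence a global one. The run on $(f,h)$ is then identical, and its output has $f=f_0\ge2\varepsilon>f^*+\varepsilon$. Averaging over the random bits proves the claim. ∎

When $h=h_0$ is fixed and known, convex calls can be simulated without the oracle, so only evaluations count toward $Q$.

### A.4 Proof of Thm. 2

**Construction.** Put
$$q(x)=8\varepsilon\|x\|^2,\qquad r=4\varepsilon,\qquad R^2=r^2+\frac{\eta}{8\varepsilon},\qquad a=8\varepsilon r^2=128\varepsilon^3.$$
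Then $q$ is $\tfrac14$-Lipschitz on $\mathbb B$, and $r\le1/16$, $R<0.26$, $a\le\varepsilon/32$.

Translate the covering of Prop. 1(a) by a uniform point of a period cell. Let $S$ be the set of its centers in $\mathbb B_n(\frac12+R)$. Every point of $\mathbb B_n(\frac12)$ is within $R$ of $S$, and every unit vector is farther than $r$ from $S$.

Let $t_p(x)=q(x)-8\varepsilon\|x-p\|^2$ be the tangent plane of $q$ at $p$. Define
$$f_0=\max\{q,2\varepsilon\},\qquad f(x)=\min\Big\{f_0(x),\ \min_{s\in S}\big[q(s)-a+\|x-s\|\big]\Big\},$$
$$h_0=q,\qquad h(x)=\max_{p\in\mathbb B}\big\{t_p(x)-8\varepsilon\,(r^2-d(p,S)^2)_+\big\}.$$
Both $f$ and $h$ are 1-Lipschitz, and $h$ is convex. The center nearest the origin gives $f^*\le8\varepsilon R^2-a=\eta<\varepsilon$. Since $t_p\le q$ and we may take $p=x$, we have $q-a\le h\le q$, with $h(x)=q(x)$ whenever $d(x,S)\ge r$.

**The function $h$ is an $\eta$-surrogate.** For $s\in S$ and any $p$, we have $\|s-p\|^2+(r^2-d(p,S)^2)_+\ge r^2$. Hence $h(s)\le q(s)-a$. Together with $h\le q$ and the Lipschitz property, this gives $h\le f$, and so $h\le f_c$.

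Conversely, every affine minorant of $f$ has the form $\ell=t_p+\sigma$ with $p\in\mathbb R^n$ and $\sigma\in\mathbb R$. We show that $\ell\le h+\eta$.

- Suppose $p\in\mathbb B$ and $d:=d(p,S)\le R$. The inequality $\ell\le f$ at the nearest center gives $\sigma\le8\varepsilon(d^2-r^2)$. Thus $\sigma+8\varepsilon(r^2-d^2)_+\le8\varepsilon(d^2-r^2)_+\le\eta$, as required.
- Suppose $p\in\mathbb B$ and $d(p,S)>R$. Then $\|p\|>1/2$, so $f(p)\le q(p)$ and $\sigma\le0$. Hence $\ell\le t_p\le h$.
- Suppose $p\notin\mathbb B$, and put $\bar p=p/\|p\|$. The gradient of $\ell-t_{\bar p}$ is a positive multiple of $\bar p$. Its maximum on $\mathbb B$ is therefore $\ell(\bar p)-q(\bar p)\le0$. Hence $\ell\le t_{\bar p}\le h$.

This proves $h\le f_c\le h+\eta$. It also gives $q-a\le f_c\le q+\eta$, so $q$ is itself an $\eta$-surrogate when $\eta\ge a$.

**The wells are hidden.** On the open set $\{x:d(x,S)>r\}$ we have $h=h_0$. On the same set $f=f_0$, because for every $s\in S$,
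$$q(s)-a+\|x-s\|\ge q(x)-a+\tfrac34r\ge q(x)+2\varepsilon\ge f_0(x).$$
For fixed $x$, the expected number of centers within distance $r$ is at most
$$\pi_0=\vartheta_n(r/R)^n=\vartheta_n\big(1+\eta/(128\varepsilon^3)\big)^{-n/2}.$$
Lemma 2 gives $(Q+1)\pi_0\ge1/2$. For the last assertion, apply the lemma to $(f_0,q)$ and $(f,q)$. ∎

### A.5 Proof of Thm. 3

Write $\beta=\beta_1$.

**Part (a).** The function $f^*+\gamma_1d(\cdot,\mathcal X^*)^{1/\beta}$ is convex and lies below $f$, so it lies below $f_c$. A minimizer $x$ of $h$ has $f_c(x)\le f^*+2\eta$. Therefore
$$f(x)-f^*\le d(x,\mathcal X^*)\le(2\eta/\gamma_1)^\beta.$$
This settles the case $\mathcal E_m=\eta^\beta$, which includes $\beta=1$.

Otherwise, run WALK with $\delta=(m\eta)^{1/(3-\beta)}$. Then $M\le16m/\eta$ and $(1+2/m)^{n/2}\le e^{n/m}$, which bounds the number of calls. On the event of Lemma 1 we have $\|y\|\le64\delta^{1-\beta}$. Apply (2) with the point $x^*$ nearest to $x'$:
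$$f(x')-f^*\le\|y\|\,d(x',\mathcal X^*)\le64\delta^{1-\beta}\big((f(x')-f^*)/\gamma_1\big)^\beta.$$
Solving this inequality gives $f(x)-f^*\le\big(1+(64\gamma_1^{-\beta})^{1/(1-\beta)}\big)\delta$.

**Part (b): construction.** Put $\varepsilon=c\,\mathcal E_m$, where $c=c(\beta)\le1$ is small enough that
$$\varepsilon^\beta\le10^{-3},\qquad\varepsilon^{1/\beta}\le\eta/2,\qquad16e^6\varepsilon^{3-\beta}\le m\eta.\tag{3}$$
Define $b$, $D$ and acute angles $\psi_0<\psi_1$ by
$$b=\tfrac12\varepsilon^{1-\beta},\qquad D=4\varepsilon^\beta,\qquad\sin\psi_0=4\varepsilon,\qquad\sin\psi_1=4\varepsilon e^{3/m}.$$
Then $bD=2\varepsilon$, $\sin\psi_1<0.1$ and $\frac12(1-\cos\psi_0)\le8\varepsilon^2$.

Let $k=\lceil n/2\rceil$, so that $k-1\ge n/3$ and $n-k\ge n/3$. Write $x=(x_1,x_2)\in\mathbb R^k\times\mathbb R^{n-k}$. Let $S\subset\mathbb S^{k-1}$ be a uniformly random rotation of the centers of the covering in Prop. 1(b) with radius $\psi_1$. Let $w$ be uniform in $V=\mathbb B_{n-k}(50\varepsilon)$. Define
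$$K_0=\mathbb B_k(\tfrac12\cos\psi_0)\times V,\qquad K_1=\mathbb B_k(\tfrac12)\times V,\qquad A=\tfrac12S\times V,$$
$$K=\operatorname{conv}(K_0\cup A),\qquad W=\mathbb B_k(\tfrac12\cos\psi_0)\times\{w\}.$$
Thus $W\subset K_0\subset K\subset K_1$. Let $h_0$, $h$ and $h_1$ be the convex 1-Lipschitz functions
$$\max\{b\,d(\cdot,J),\ d(\cdot,K_1)-D\}$$
for $J=K_0$, $K$ and $K_1$, respectively. The functions $h_0$ and $h_1$ are not random. Finally, put
$$f_0=\max\{h_0,2\varepsilon\},\qquad f=\min\big\{\max\{h,2\varepsilon\},\ \eta/2+d(\cdot,A),\ d(\cdot,W)\big\}.$$
Since $h\le d(\cdot,K)$ and $A,W\subset K$, we have $f\ge h\ge h_1$. The function $f$ is 1-Lipschitz, with $f^*=0$ and $\mathcal X^*=W$, a convex set.

**The error bound holds.** Let $t=d(x,W)$. If $t\le202\varepsilon$, then by (3),
$$f(x)\ge\min\{2\varepsilon,\eta/2,t\}\ge(t/202)^{1/\beta}.\tag{4}$$
Suppose instead that $t>202\varepsilon$. Every point of $K_1$ is within $8\varepsilon^2+100\varepsilon\le101\varepsilon$ of $W$. Hence $s=d(x,K_1)$ satisfies $t/2\le s\le1$, and
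$$f(x)\ge\max\{bs,\ s-D\}\ge(s/8)^{1/\beta}\ge(t/16)^{1/\beta}.\tag{5}$$
For the middle inequality, use $(s/8)^{1/\beta}\le(s/8)\varepsilon^{1-\beta}\le bs$ when $s\le2D$, and $s-D\ge s/2$ otherwise. This verifies Assumption 1.

**The function $h$ is an $\eta$-surrogate.** We already have $h\le f_c$. Since the caps cover the sphere, a comparison of support functions gives $\operatorname{conv}S\supseteq\mathbb B_k(\cos\psi_1)$. So every point of $K_0$, and by convexity every point of $K$, is within $\zeta$ of $\operatorname{conv}A$, where
$$\zeta=\tfrac12(\cos\psi_0-\cos\psi_1)\le\tfrac12(\sin^2\psi_1-\sin^2\psi_0)\le8e^6\varepsilon^2/m.$$
By (3), $b\zeta\le\eta/4$. Let $\ell$ be an affine minorant of $f$ with gradient $y$.

- Suppose $\|y\|\le b$. We have $\ell\le\eta/2$ on $A$, and hence on $\operatorname{conv}A$. Therefore $\ell\le3\eta/4$ on $K$, and $\ell\le3\eta/4+b\,d(\cdot,K)\le3\eta/4+h$ everywhere.
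- Suppose $\|y\|>b$. The set $K_D=\{x:d(x,K)\le D\}$ lies in $\mathbb B$, and $\ell\le f\le2\varepsilon$ on it. If $d(x,K)=s\le D$, then $x+(D-s)y/\|y\|\in K_D$. Hence $\ell(x)\le2\varepsilon-b(D-s)=bs\le h(x)$. Outside $K_D$ we have $h\ge2\varepsilon$, so $\ell\le f\le h$.

Thus $h\le f_c\le h+3\eta/4$. When $m=1$, (3) also gives $h-h_1\le8b\varepsilon^2\le\eta/4$, so
$$h_1\le f_c\le h_1+\eta.\tag{6}$$

**The wells and the minimizers are hidden.** Let $G$ be the open set of points satisfying both of the following conditions:

- $\|x_2-w\|>2\varepsilon$;
- either $\|x_1\|<1/4$, or $x_1\ne0$ makes an angle greater than $\psi_0$ with every point of $S$.

On $G$ we have $d(x,W)>2\varepsilon$ and $d(x,A)\ge\min\{\frac14,\frac12\sin\psi_0\}=2\varepsilon$. Both distances are also at least $h(x)$. Hence $f=\max\{h,2\varepsilon\}$ on $G$.

Next, $K=K'\times V$, where $K'=\operatorname{conv}(\mathbb B_k(\frac12\cos\psi_0)\cup\frac12S)$. If $x\in G$ and $\|x_1\|>\frac12\cos\psi_0$, then $K'$ lies in the half-space $\langle\cdot,x_1/\|x_1\|\rangle\le\frac12\cos\psi_0$. Consequently $d(x_1,K')=(\|x_1\|-\frac12\cos\psi_0)_+$ throughout $G$. So $d(x,K)=d(x,K_0)$, and $(f,h)=(f_0,h_0)$ on $G$.

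The measure of a cap of radius $\psi<\pi/2$ in $\mathbb S^{k-1}$ is proportional to
$$\sin^{k-1}\psi\int_0^1s^{k-2}(1-s^2\sin^2\psi)^{-1/2}\,ds,$$
and the integral increases with $\psi$. Therefore, for each fixed $x$,
$$\mathbb P(x\notin G)\le25^{-(n-k)}+\vartheta_n\Big(\frac{\sin\psi_0}{\sin\psi_1}\Big)^{k-1}\le2\vartheta_ne^{-n/m}.$$
Lemma 2 now proves the bound. For the last assertion, use (6) and apply the lemma to $(f_0,h_1)$ and $(f,h_1)$. ∎

### A.6 Proof of Thm. 4

**Part (a).** Put $\Gamma=\upsilon+T^{-1/2}$. Constants $C$ may change from line to line. Draw $T$ points from $\rho$, evaluate $f$ at them, and let $\widehat{\mathbb E}$ and $\widehat L$ be the empirical mean and loss. For each $\mu$ in a grid of $[-B,B]$ with spacing at most $T^{-1/2}$, solve the constrained regression of Azar et al.:
$$h_\mu\in\arg\min\{\widehat L(h):h\in\mathcal H,\ \widehat{\mathbb E}h=\mu\}.$$

Every feasible function has intercept $|t|\le B+B^2$. A linear class with bounded parameters and features has Rademacher complexity $O(T^{-1/2})$, and so does its composition with the absolute loss (Bartlett and Mendelson, 2002). By symmetrization and Markov's inequality, with probability at least $15/16$,
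$$|\widehat{\mathbb E}h-\mathbb E_\rho h|+|\widehat L(h)-L(h)|\le CT^{-1/2}$$
for all $h\in\mathcal H$ with $|t|\le B+B^2$. The first term does not depend on $t$. We work on this event.

Let $\mu$ be the grid point nearest to $\mathbb E_\rho f_c$. Choose $g\in\mathcal H$ with $\mathbb E_\rho|g-f_c|\le\Gamma$. Adding a constant of size at most $C\Gamma$ makes $g$ feasible. Hence
$$L(h_\mu)\le L(f_c)+C\Gamma,\qquad|\mathbb E_\rho h_\mu-\mathbb E_\rho f_c|\le C\Gamma.$$
Adding a constant to $h_\mu$ therefore gives $h'\in\mathcal H$ with $\mathbb E_\rho h'=\mathbb E_\rho f_c$ and $L(h')\le L(f_c)+C\Gamma$. Assumption 2(b) and the Cauchy–Schwarz inequality yield
$$\sup|h'-f_c|\le\eta:=B(C\Gamma/\gamma_2)^{\beta_2}.$$

If $\eta>1$, the claim follows from $f-f^*\le2$. Otherwise, apply the procedure of Thm. 3(a), with this $\eta$, to the solution at every grid point. Evaluate $f$ at the $O(\sqrt T)$ outputs and return the best one.

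The procedure has a deterministic bound on its number of calls, and adding a constant to its input does not change it. Its run on $h_\mu$ is thus a run on $h'$. With probability at least $13/16$, that run has error at most
$$C\mathcal E_m\le Cm^{1/(3-\beta_1)}\eta^{\alpha(\beta_1)}.$$
The total failure probability is at most $1/4$.

**Part (b).** Use the instances of Sec. A.5 with $m=1$, $\beta=\beta_1$ and $\eta=\upsilon^{\beta_2}$. Then $\varepsilon=c\,\eta^{\alpha(\beta)}$. Take $\mathcal H=\{h_1+t:t\in\mathbb R\}$, and note that $0\le h_1\le f\le1$. By Thm. 3(b), it remains to find one distribution $\rho$ for which all these instances satisfy Assumption 2.

Put $\chi=f_c-h_1$, so that $0\le\chi\le\eta$ by (6). We need two further facts about $\chi$.

First, $f=f_c=h_1$ on the shell $\Sigma=\{3/4\le\|x\|\le1\}$. Indeed, on $\Sigma$ we have $s=d(x,K_1)\ge1/5$. Both $2\varepsilon$ and $b\,d(x,K)\le\frac12(s+8\varepsilon^2)$ are then at most $s-D$, so $f\le s-D\le h_1$.

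Second, the average of $\chi$ over $K_1$ is at least $c'\eta$, where $c'=c^2/404$. To see this, note that $(2-\beta)\alpha(\beta)\le1$, so $\varepsilon\ge\varepsilon^{2-\beta}\ge c^2\eta$. The first inequalities in (4) and (5) then give
$$f(x)\ge c'(\eta/\varepsilon)\,d(x,W)\ge c'(\eta/\varepsilon)\,\|x_2-w\|.$$
The right side is convex, so it also bounds $f_c$ from below. On $K_1$ we have $h_1=0$, and $\|x_2-w\|\ge2\varepsilon$ on at least half of its volume. This proves the second fact.

Let $\lambda=\upsilon/(4\eta)\le1/4$. Let $\rho$ be the mixture of the uniform distributions on $K_1$, $\mathbb B$ and $\Sigma$, with weights $\lambda$, $\lambda$ and $1-2\lambda$. It has positive density and does not depend on $S$ or $w$. The two facts give
$$c'\upsilon/4\le\mathbb E_\rho\chi\le\upsilon/2,$$
which verifies Assumption 2(a).

For Assumption 2(b), take $\widetilde\phi=(h_1,1,\chi/\eta)$ and $\widetilde\Theta=\{1\}\times\mathbb R\times[0,\eta]$. Then $\|\widetilde\phi\|\le2$. Each member of this class is a convex combination of $h_1$ and $f_c$ plus a constant, and is therefore convex. The members with mean $\mathbb E_\rho f_c$ are
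$$h_\theta=f_c+\omega(\mathbb E_\rho\chi-\chi),\qquad\theta=(1,\ \omega\mathbb E_\rho\chi,\ (1-\omega)\eta),\qquad\omega\in[0,1].$$
They satisfy $d(\theta,\Theta_c)\le2\omega\eta$. On $\Sigma$ we have $h_\theta-f=\omega\mathbb E_\rho\chi$, and $\rho(\Sigma)\ge1/2$. Using $|z|=2z_+-z$ and the equality of the means,
$$L(h_\theta)-L(f_c)=2\mathbb E_\rho(h_\theta-f)_+\ge\omega\,\mathbb E_\rho\chi\ge\frac{c'}4(\omega\eta)^{1/\beta_2}.$$
Thus Assumption 2(b) holds with $\gamma_2=2^{-1/\beta_2}c'/4$.

The argument is unchanged if the intercepts are confined to $[-1,1]$. The lower bound therefore also holds for the bounded parameter sets of Azar et al. (2016). ∎
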